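# One Fictitious Observation: Optimal Index Policies for Exponential and Log-Concave Populations

Claude

*Autonomous unpublished manuscript*

Suppose that $m$ populations are sampled by the index rule of Burnetas and Katehakis. The rule leaves its estimator unspecified, and we ask which estimator makes it optimal. It is shown that maximum likelihood with one fictitious observation does so, with no change in the index. Each population may range over a convex part of a steep exponential family of any dimension, or over all log-concave densities on an interval. The resulting policies have the following properties: (i) The regret is $\mathbf M(\theta)\log n+o(\log n)$, where $\mathbf M(\theta)$ is the constant of the lower bound. (ii) The regret is bounded whenever $\mathbf M(\theta)=0$, including boundary cases that the original theorem excludes. (iii) For exponential families the regret is at most $\mathbf M(\theta)\log n+O(1)$ at all smooth points, and hence everywhere for normal populations with unknown means and variances. If the parameter set of a one-parameter family has a gap, then against a suitable competitor no estimator gives the rule logarithmic regret.

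## 1. INTRODUCTION

Population $a=1,\dots,m$ yields i.i.d. rewards $Y_{a1},Y_{a2},\dots$. Their density $f_a$, with respect to a known measure $\nu_a$, is an unknown member of a known family $\Theta_a$. One population is sampled in each period. The aim is to keep the expected total reward close to that of the best population.

Burnetas and Katehakis [4] extended the lower bound of Lai and Robbins [16] to this setting and derived an index from it by duality. After $j$ observations, the index in period $k$ is the largest mean within information distance $\log k/j$ of an estimate of $f_a$. Their optimality theorem assumes a condition (A1) on the families and two conditions (A2), (A3) on the estimators. They verify these for finite supports, using add-one frequencies. For normal populations with unknown variance they use the sample moments and leave (A3) open. Where the lower bound vanishes, they obtain regret $o(\log n)$ and note that this need not be the fastest rate.

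Later work on multiparameter families has enlarged the radius $\log k/j$. Cowan, Honda, and Katehakis [7] showed that (A3) fails for the normal sample moments, and proved optimality for the radius $\log k/(j-2)$; see also [8]. Maillard [21], following Lai [15], treated general exponential families. His bounds use a dimension-dependent multiple of $\log\log k$, and hold on a region where the Fisher information is bounded above and below. We keep the index and ask instead what the estimator should be. The answer is that the add-one rule, which in [4] keeps the estimate inside the parameter set, is an instance of a general method.

Our results are as follows.

(a) With a fictitious observation of any positive weight, the original index attains the lower bound in steep exponential families of every dimension. No compactness is assumed.

(b) The same holds for the class of all log-concave densities, with location, scale, and shape unknown. Logarithmic regret for this class follows from [17], but we know of no earlier policy with the optimal constant.

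(c) A population whose family contains no mean above the best one is sampled a bounded expected number of times, unless it is optimal. Condition (A1) is replaced by a rule for breaking ties.

(d) For exponential families the remainder is at most $O(\sqrt{\log n})$, and at smooth points it is at most $O(1)$. For normal populations the remainder in [7] is $O((\log n)^{3/4}\log\log n)$.

(e) In dimension one, convexity of a closed parameter set is necessary as well as sufficient.

Several tools are borrowed. Lemma 1 is the Pythagorean inequality for log-convex families [9]. Lemma 2 uses the method of mixtures [24] with a conjugate prior [10], as in [6], and a shrinking argument from [2], which [19] applies to bounded parameter sets. The new point is that the fictitious observation pays exactly for the shrinking, so that boundedness is not needed. The integral in Lemma 4 is the normalizer of a weighted maximum likelihood code [12]. The way we count periods with a low optimal index follows [13].

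For one-parameter families and bounded rewards see [5, 13]. Panda and Agrawal [22] prove optimality of an enlarged index under assumed deviation inequalities. Ramdas [23] characterizes by e-processes the models that admit some optimal policy; his policy samples every population infinitely often. Bounded regret under side information is studied in [3, 18].

## 2. THE MODEL AND THE ESTIMATORS

### 2.1. Policies and Information Numbers

All densities have finite means, and the $m$ reward sequences are independent. Put $\theta=(f_1,\dots,f_m)$. Let $T_n(a)$ be the number of samples from $a$ in periods $0,\dots,n-1$. Write $\mu(f)$ for the mean of $f$, and $\mathbf I(f,g)=\int f\log(f/g)\,d\nu_a$. As in [4], define

1. $\mu^*=\max_a\mu(f_a)$ and $\mathbf O(\theta)=\{a:\mu(f_a)=\mu^*\}$;
2. $\mathbf w_a(f,z)=\inf\{\mathbf I(f,g):g\in\Theta_a,\ \mu(g)>z\}$, with $\inf\varnothing=\infty$;
3. $\bar\mu_a=\sup_{g\in\Theta_a}\mu(g)$ and the set of *critical* populations $\mathbf B(\theta)=\{a\notin\mathbf O(\theta):\bar\mu_a>\mu^*\}$;
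4. $\mathbf K_a(\theta)=\mathbf w_a(f_a,\mu^*)$ and $\mathbf M(\theta)=\sum_{a\in\mathbf B(\theta)}(\mu^*-\mu(f_a))/\mathbf K_a(\theta)$.

We drop the subscript $a$ when one population is considered. Constants $C$ may change from line to line. They may depend on $\theta$, but not on the sample size or the horizon.

### 2.2. Optimality Criteria

The regret of a policy $\pi$ is $R_n^\pi(\theta)=\sum_a(\mu^*-\mu(f_a))\,\mathbf E T_n(a)$. The policy is UF if $R^\pi_n(\theta)=o(n^\alpha)$ for all $\theta$ and all $\alpha>0$. By [4, Theorem 1(1)], every UF policy satisfies

$$\liminf_{n\to\infty}\mathbf E T_n(a)/\log n\ge 1/\mathbf K_a(\theta)\tag{2.1}$$

for each critical $a$ with $\mathbf K_a(\theta)>0$. A UF policy $\pi^0$ is UM if $\limsup_n R_n^{\pi^0}(\theta)/R_n^\pi(\theta)\le1$ for every UF policy $\pi$, whenever $\mathbf M(\theta)>0$.

### 2.3. Smoothed Estimators

For each population fix any $f^0\in\Theta$ and any $c>0$. The *smoothed estimator* is

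$$\hat f_j=\arg\max_{g\in\Theta}\Big\{\sum_{i=1}^j\log g(Y_i)+c\int f^0\log g\,d\nu\Big\}.\tag{2.2}$$

Equivalently, it maximizes $\int\log g\,d\tilde P_j$, where $\tilde P_j=(\sum_{i\le j}\delta_{Y_i}+cf^0\nu)/(j+c)$. We consider two types of families. Both are *log-convex*, that is, closed under normalized geometric means.

**Type E.** Let $f_\lambda(y)=\exp\{\langle\lambda,t(y)\rangle-\psi(\lambda)\}$, $\lambda\in\mathbb R^d$, be a minimal steep exponential family. Let $\Lambda_0\neq\varnothing$ be the interior of its natural parameter space. Then $\Theta=\{f_\lambda:\lambda\in\Lambda\}$, where $\Lambda\subseteq\Lambda_0$ is convex and relatively closed, and the mean reward is continuous on $\Lambda$. Continuity is automatic if the mean exists throughout $\Lambda_0$.

Recall that $\nabla\psi$ maps $\Lambda_0$ diffeomorphically onto the interior $\mathcal M$ of the convex support of $t(Y)$ [1, Chap. 9]. The convex conjugate $\psi^*$ is smooth on $\mathcal M$, with positive definite Hessian. Examples are the normal, gamma, beta, lognormal, and inverse Gaussian families with both parameters unknown.

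**Type L.** $\Theta$ consists of all upper semicontinuous log-concave Lebesgue densities that vanish outside a given closed interval $S$. The interval may be $\mathbb R$.

Existence and uniqueness in (2.2) are checked in Section 4.

## 3. THE MAIN THEOREM

For $0<\gamma<\infty$ let

$$\mathbf u_a(f,\gamma)=\sup\{\mu(g):g\in\Theta_a,\ \mathbf I(f,g)<\gamma\}.$$

Given estimators $\hat f_{aj}\in\Theta_a$, the index of [4] in period $k\ge2$ is

$$\mathbf U_a(k)=\mathbf u_a(\hat f_{aj},\log k/j),\qquad j=T_k(a),\tag{3.1}$$

with $\mathbf U_a(k)=\bar\mu_a$ if $j=0$. Let $C_R$ be the class of policies that choose a largest index in every period $k\ge2$. Let $C_R^*$ be the subclass that breaks ties in favor of a population with the most samples.

*Remark 1.* The definitions give $\mathbf u_a(f,\gamma)\ge\mu(f)$ and

$$\mathbf u_a(f,\gamma)>z\iff\mathbf w_a(f,z)<\gamma.\tag{3.2}$$

The following conditions are required for every population and every true density $f\in\Theta$.

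*Condition H1.* If $z>\mu(f)$, then $\mathbf w(f,z)$ is positive, and it is finite when $z<\bar\mu$. Moreover, $\sum_j\mathbf P_f[\mathbf w(\hat f_j,z)\le\kappa]<\infty$ for every $\kappa<\mathbf w(f,z)$.

*Condition H2.* If $z<\mu(f)$, then $\mathbf E_fZ(z)<\infty$, where

$$Z(z)=\sum_{j\ge1}e^{j\mathbf w(\hat f_j,z)}\,\mathbf 1\{\mu(\hat f_j)\le z\}.$$

*Condition H3.* $\mathbf E_f\log\tau<\infty$. Here $\tau$ is the supremum of the $j\ge2$ with $\mathbf u(\hat f_j,\log j/j)<\mu(f)$, and $\tau=1$ if there are none.

*Remark 2.* By Remark 1, if $\mathbf u(\hat f_j,\log k/j)\le z$ for some $j\geq1$, then $k\le Z(z)$. Under (H2) this event has probability $o(1/k)$. Thus (H2) implies condition (A3) of [4].

For a population of type E, write $W_z(\eta)=\mathbf w(f_\lambda,z)$, where $\eta=\nabla\psi(\lambda)$. Call $f_\lambda$ *smooth at level $z$* if $\lambda$ is interior to $\Lambda$ and, for some $v$ and $C$,

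$$W_z(\eta')\ge W_z(\eta)+\langle v,\eta'-\eta\rangle-C|\eta'-\eta|^2\quad\text{for all $\eta'$ near }\eta.\tag{3.3}$$

For each $z<\bar\mu$, almost every interior $\lambda$ is smooth; see Section 4.1.

**THEOREM 1.** (1) *Let each population be of type E or L, let the estimators be given by (2.2), and let $\pi\in C_R^*$. Then (H1)–(H3) hold, and for every $\theta$ and $a\notin\mathbf O(\theta)$:*

(a) *If $a\in\mathbf B(\theta)$, then $\mathbf ET_n(a)/\log n\to1/\mathbf K_a(\theta)\in(0,\infty)$.*

(b) *If $a\notin\mathbf B(\theta)$, then $\sup_n\mathbf ET_n(a)<\infty$.*

(c) *$R_n^\pi(\theta)=\mathbf M(\theta)\log n+o(\log n)$, and $\pi$ is UM. If $\mathbf M(\theta)=0$, the regret is bounded.*

(d) *If $a\in\mathbf B(\theta)$ is of type E, then $\mathbf ET_n(a)\le\log n/\mathbf K_a(\theta)+O(\sqrt{\log n})$. If in addition $f_a$ is smooth at level $\mu^*$, then*

$$\mathbf ET_n(a)\le\log n/\mathbf K_a(\theta)+O(1).$$

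(2) *Let $m=2$. Let population 1 be as in type E with $d=1$ and $t(y)=y$, except that the relatively closed set $\Lambda$ is not an interval. Let population 2 be known, with mean in a gap between the possible means of population 1. Then, whatever the estimators, no policy in $C_R$ has regret $O(\log n)$ at every $\theta$.*

*Proof.* The conditions are verified in Propositions 2 and 4. Put

$$N_a(z,x)=\#\{j\ge1:j\,\mathbf w_a(\hat f_{aj},z)<x\}.$$

For $z>\mu(f_a)$ and $0<\kappa<\mathbf w_a(f_a,z)$,

$$N_a(z,x)\le x/\kappa+\#\{j:\mathbf w_a(\hat f_{aj},z)\le\kappa\},\tag{3.4}$$

and the last term is integrable by (H1).

Proposition 1 below gives $\mathbf ET_n(a)\le\mathbf EN_a(\mu^*,\log n)+O(1)$. Part (1a) follows from (3.4), with $\kappa\uparrow\mathbf K_a(\theta)$, and (2.1). If $a\notin\mathbf B(\theta)$, then $\mathbf w_a(\cdot,\mu^*)\equiv\infty$ and $N_a(\mu^*,\cdot)\equiv0$, which gives (1b). Summing over $a$ and using (2.1) gives (1c). Part (1d) follows from Proposition 3, and part (2) from Proposition 5. ∎

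*Remark 3.* (a) Take Bernoulli populations with parameter sets $(0,1)$ and $(0,\frac12]$, and with means $\frac12$ and $p<\frac12$. Apart from degenerate laws this is Example 1 of [4], which (A1) excludes. By Theorem 1 its regret is bounded.

(b) Some rule for ties is needed. Suppose that in this example population 1 is known. The two indices are then equal whenever $T_k(2)\log2<\log k$. Giving ties to population 2 therefore costs regret of order $\log n$.

**PROPOSITION 1.** *Assume (H1)–(H3), and let $\pi\in C_R^*$. For each $\theta$ there is an integrable random variable $V^*$ such that*

$$T_n(a)\le V^*+N_a(\mu^*,\log n),\qquad n\ge2,\ a\notin\mathbf O(\theta).$$

*Proof.* Choose $z<\mu^*$ above all the suboptimal means, and fix $a^*\in\mathbf O(\theta)$. Let $Q_n=\sum_{a\notin\mathbf O(\theta)}T_n(a)$.

If $a$ is chosen in period $k\ge2$, then $\mathbf U_{a^*}(k)\le z$ or $\mathbf U_a(k)>z$. The first alternative forces $T_k(a^*)\ge1$, so by Remark 2 it occurs in at most $Z_{a^*}(z)$ periods. Each value of $T_k(a)$ occurs at most once among the periods in which $a$ is chosen. By (3.2), the second alternative therefore accounts for at most $1+N_a(z,\log n)$ choices of $a$ before period $n$. Using (3.4) and (H2), we obtain an integrable $V\geq0$ and a constant $\beta$ such that

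$$Q_n\le V+\beta\log n\quad\text{for all }n\ge2.\tag{3.5}$$

Choose a constant $k_1\ge2$ with $\beta\log k<k/(2m)$ for all $k\ge k_1$, and put

$$k^*=\Big\lceil\max\Big\{k_1,\ 2mV,\ m+m\max_{b\in\mathbf O(\theta)}\tau_b\Big\}\Big\rceil.$$

By (H3), $\mathbf E\log k^*<\infty$. Hence $V^*=Q_{k^*}+1$ is integrable, by (3.5).

Let $k\ge k^*$, and let $b$ be a population with the most samples. Then $T_k(b)\ge k/m>Q_k$. So $b$ is optimal and has more samples than every suboptimal population. Also $k\ge T_k(b)>\tau_b$, so $\mathbf U_b(k)\ge\mu^*$. By the rule for ties, a suboptimal $a$ can be chosen only if $\mathbf U_a(k)>\mu^*$. As before, there are at most $1+N_a(\mu^*,\log n)$ such choices before period $n$. ∎

## 4. APPLICATIONS TO PARTICULAR FAMILIES

The next lemma and remark serve both types.

**LEMMA 1.** *If $h\in\Theta$ and $\int\log h\,d\tilde P_j>-\infty$, then $\mathbf I(\hat f_j,h)\le\int\log(\hat f_j/h)\,d\tilde P_j$.*

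*Proof.* For $0<s<1$ put $q_s=\int\hat f_j^{1-s}h^s\,d\nu$. The density $\hat f_j^{1-s}h^s/q_s$ belongs to $\Theta$, so the maximality of $\hat f_j$ gives

$$\int\log(\hat f_j/h)\,d\tilde P_j\ge-\frac{\log q_s}{s}\ge\frac{1-q_s}{s}=\int\hat f_j\,\frac{1-(h/\hat f_j)^s}{s}\,d\nu.$$

As $s\downarrow0$, the function $(1-x^s)/s$ increases from $1-x$ to $-\log x$. Monotone convergence completes the proof. ∎

*Remark 4.* Let $D_j$ be a centered random walk in $\mathbb R^d$ whose steps have a finite sixth moment. Doob's inequality gives $\mathbf E\max_{j\le n}|D_j|^6=O(n^3)$. Suppose that for some $b>0$ and all large $j$,

$$\{\mathbf u(\hat f_j,\log j/j)<\mu(f)\}\subseteq\{|D_j|\ge b\sqrt{j\log j}\}\cup F_j,$$

where $\mathbf P(F_j)$ decays exponentially. The union of these events over $2^i\le j<2^{i+1}$ has probability $O(i^{-3})$. Since $\sum_i(i+1)i^{-3}<\infty$, (H3) follows.

### 4.1. Exponential Families

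Put $\eta^0=\int tf^0\,d\nu$. Then (2.2) maximizes $\langle\xi,\tilde\eta_j\rangle-\psi(\xi)$ over $\xi\in\Lambda$, where

$$\tilde\eta_j=\frac{c\eta^0+\sum_{i\le j}t(Y_i)}{j+c}.$$

Since $\eta^0\in\mathcal M$ and $c>0$, we have $\tilde\eta_j\in\mathcal M$ almost surely. For any $\eta'\in\mathcal M$ and small $\rho>0$, Fenchel's inequality at $\eta'+\rho\xi/|\xi|$ gives

$$\langle\xi,\eta'\rangle-\psi(\xi)\le C(\eta')-\rho|\xi|\quad\text{for all }\xi.\tag{4.1}$$

The objective is upper semicontinuous and strictly concave, so it has a unique maximizer $\hat\lambda_j$ on the closure of $\Lambda$. Steepness excludes the boundary of $\Lambda_0$, so $\hat\lambda_j\in\Lambda$.

Let $f=f_\lambda$ be the true density. Put $\eta=\nabla\psi(\lambda)$, $\hat\eta_j=\nabla\psi(\hat\lambda_j)$, and $D_j=\sum_{i\le j}(t(Y_i)-\eta)$. Define

$$G_j(\xi)=\langle\xi-\lambda,\tilde\eta_j\rangle-\psi(\xi)+\psi(\lambda),\qquad \Phi(\eta')=\psi^*(\eta')-\psi^*(\eta)-\langle\lambda,\eta'-\eta\rangle.$$

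By Lemma 1,

$$\Phi(\hat\eta_j)=\mathbf I(\hat f_j,f)\le G_j(\hat\lambda_j)\le\sup_\xi G_j(\xi)=\Phi(\tilde\eta_j).\tag{4.2}$$

Call $j$ *typical* if $|\tilde\eta_j-\eta|\le\delta$. For each $\delta>0$, the probability that $j$ is atypical decays exponentially, by Cramér's bound. The convex function $\Phi$ has a nondegenerate minimum $0$ at $\eta$. Hence, for small $\delta$ and typical $j$,

$$\mathbf I(\hat f_j,f)\le C|\tilde\eta_j-\eta|^2,\qquad|\hat\eta_j-\eta|\le C|\tilde\eta_j-\eta|,\qquad|j(\tilde\eta_j-\eta)-D_j|\le C.\tag{4.3}$$

Finally, for $z<\bar\mu$,

$$W_z(\eta')=\psi^*(\eta')+\inf\{\psi(\xi)-\langle\xi,\eta'\rangle:\xi\in\Lambda,\ \mu(f_\xi)>z\}.$$

The infimum is a finite concave function on $\mathcal M$. Thus $W_z$ is locally Lipschitz, and by Alexandrov's theorem it satisfies (3.3) almost everywhere.

**PROPOSITION 2.** *Populations of type E satisfy (H1)–(H3).*

*Proof.* Given $z\ne\mu(f)$, choose a closed ball $\mathcal B\subset\Lambda_0$ centered at $\lambda$ so that $\mu(f_\xi)-z$ has constant nonzero sign on $\mathcal B\cap\Lambda$.

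(1) Let $z>\mu(f)$. If $z\ge\bar\mu$, then $\mathbf w(\cdot,z)\equiv\infty$ and (H1) is trivial. Otherwise $\mathbf w(f,z)$ is finite, and convexity of $\xi\mapsto\mathbf I(f,f_\xi)$ gives

$$\mathbf w(f,z)\ge\min_{\xi\in\partial\mathcal B}\mathbf I(f,f_\xi)>0.$$

Let $\kappa<\mathbf w(f,z)$. For small $\delta$, continuity and (4.3) give $W_z(\hat\eta_j)>\kappa$ for all typical $j$. This proves (H1).

(2) Let $z<\mu(f)$ and $\mu(\hat f_j)\le z$. Then $\hat\lambda_j\notin\mathcal B$. The segment from $\lambda$ to $\hat\lambda_j$ meets $\partial\mathcal B$ at a point $\xi\in\Lambda$, and $\mu(f_\xi)>z$. By monotonicity of $\nabla\psi$,

$$\mathbf I(\hat f_j,f)-\mathbf I(\hat f_j,f_\xi)-\mathbf I(f_\xi,f)=\langle\xi-\lambda,\nabla\psi(\hat\lambda_j)-\nabla\psi(\xi)\rangle\ge0.$$

Thus $\mathbf w(\hat f_j,z)\le\mathbf I(\hat f_j,f)-\gamma$, where $\gamma=\min_{\xi\in\partial\mathcal B}\mathbf I(f_\xi,f)>0$. Lemma 2 below gives

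$$\mathbf E_fZ(z)\le C\sum_j(1+j/c)^de^{-\gamma j}<\infty.$$

(3) If $\mathbf u(\hat f_j,\log j/j)<\mu(f)$, then $\mathbf I(\hat f_j,f)\ge\log j/j$. Hence (H3) follows from (4.3) and Remark 4. ∎

**LEMMA 2.** *For all $j\ge1$, $\ \mathbf E_f\exp\{j\,\mathbf I(\hat f_j,f)\}\le C(1+j/c)^d$.*

*Proof.* Let $\mathcal B\subset\Lambda_0$ be a closed ball centered at $\lambda$, and put $s=c/(j+c)$. Restrict the integral below to $(1-s)\hat\lambda_j+s\mathcal B$ and use the concavity of $G_j$:

$$\int_{\Lambda_0}e^{(j+c)G_j(\xi)}\,d\xi\ \ge\ s^d\,e^{jG_j(\hat\lambda_j)}\int_{\mathcal B}e^{cG_j(\xi)}\,d\xi.$$

The data enter $G_j(\xi)$ only through $\langle\xi-\lambda,\tilde\eta_j\rangle$, which averages to zero over $\mathcal B$. By Jensen's inequality the last integral is at least the constant

$$\operatorname{vol}(\mathcal B)\exp\{c\psi(\lambda)-c\max_{\mathcal B}\psi\}.$$

On the other hand,

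$$e^{(j+c)G_j(\xi)}=e^{c[\langle\xi-\lambda,\eta^0\rangle-\psi(\xi)+\psi(\lambda)]}\prod_{i\le j}\frac{f_\xi(Y_i)}{f(Y_i)}.$$

The product has expectation one, and the first factor is integrable in $\xi$ by (4.1). Therefore $\mathbf E_fe^{jG_j(\hat\lambda_j)}\le Cs^{-d}$. Now apply (4.2). ∎

**PROPOSITION 3.** *For a population of type E, let $\mu(f)<z<\bar\mu$ and $K=\mathbf w(f,z)$. Then $\mathbf E_fN(z,x)\le x/K+O(\sqrt x)$ as $x\to\infty$. If $f$ is smooth at level $z$, then $\mathbf E_fN(z,x)\le x/K+O(1)$.*

*Proof.* Take $\delta$ so small that $W_z(\hat\eta_j)\ge K/2$ for typical $j$. The atypical $j$ contribute $O(1)$ to the expectation. A typical $j$ counted by $N(z,x)$ satisfies $j<J:=2x/K$. By (4.3) and the Lipschitz property it also satisfies

$$jK<x+C\Big(1+\max_{i\le J}|D_i|\Big).$$

Taking expectations proves the first assertion.

Now assume smoothness. For small $\delta$ we have $\hat\eta_j=\tilde\eta_j$ for typical $j$. Then (3.3) and (4.3) give

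$$jW_z(\hat\eta_j)\ge X_j-C(1+|D_j|^2/j),\qquad X_j=jK+\langle v,D_j\rangle.$$

Put $\zeta=C(1+\max_{J/4\le j\le J}|D_j|^2/j)$. By the moment bound in Remark 4, $\mathbf E\zeta^3$ is bounded in $x$.

A typical $j\ge J/4$ counted by $N(z,x)$ has $X_j<x+\zeta$. Every $j<J/4$ has $X_j<x$ or $X_j>2Kj$, and the latter events have summable probabilities. Hence

$$\mathbf EN(z,x)\le O(1)+\sum_{j\geq1}\mathbf P(X_j<x)+\sum_{i\ge0}\mathbf E\big[H_i\mathbf 1\{\zeta>i\}\big],$$

where $H_i$ is the number of visits of the walk $X_j$ to $[x+i,x+i+1)$.

The expected overshoot of this walk over any positive level is at most $\mathbf EX_1^2/K$ [20]. By Wald's identity, its expected passage time over $x$ is at most $x/K+O(1)$. The expected number of later visits below $x$ is at most $\sum_j\mathbf P(X_j<0)<\infty$. So the first sum is at most $x/K+O(1)$.

By the strong Markov property, $H_i$ is stochastically bounded by $1+\#\{j\geq1:X_j<1\}$. This has a finite second moment, since $\mathbf P(X_j<1)$ decays exponentially. By the Cauchy–Schwarz inequality, the second sum is at most $C\sum_i\mathbf P(\zeta>i)^{1/2}=O(1)$. ∎

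### 4.2. Discrete and Normal Distributions

The positive distributions on $r\geq2$ known points form a family of type E. With $f^0$ uniform and $c=r$, (2.2) is exactly the estimator of [4, Section 4.1]. Here $W_z$ is convex, because $\mathbf I$ is jointly convex and the constraint is linear. So every point is smooth. With our rule for ties, the policy of that section therefore has regret at most $\mathbf M(\theta)\log n+O(1)$ for every $\theta$.

For normal populations with unknown means and variances, take $c=1$ and $f^0$ standard normal. Then

$$\hat\mu_j=\frac{\sum_{i\le j}Y_i}{j+1},\qquad\hat\sigma_j^2=\frac{1+\sum_{i\le j}Y_i^2}{j+1}-\hat\mu_j^2,\qquad\mathbf U(k)=\hat\mu_j+\hat\sigma_j\sqrt{k^{2/j}-1}.$$

This is the index of [4, Section 4.4]. By Proposition 2 and Remark 2, it satisfies (A3) with these estimators. For $\mu<z$ the function $W_z=\frac12\log(1+(z-\mu)^2/\sigma^2)$ is smooth. So the regret is again at most $\mathbf M(\theta)\log n+O(1)$ for every $\theta$.

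*Remark 5.* A fixed initial sample cannot replace the smoothing. Take $c=0$ and $j_0\ge2$ initial observations, and let the competitor have known mean $z<\mu$. The event

$$\{\hat\mu_{j_0}\le z-2,\ \hat\sigma_{j_0}\le n^{-1/j_0}\}$$

has probability of order $n^{-(j_0-1)/j_0}$. On it the index stays below $z$ through period $n$, so the regret is at least of order $n^{1/j_0}$. The same small-variance effect is behind the failure of (A3) in [7].

### 4.3. Log-Concave Distributions

Write $\sigma(g)$ for the standard deviation of $g$. We use two known results.

**(L1)** [11, Theorem 2.2, Remark 2.3, Theorem 2.15]. Let $P$ be a nondegenerate law on $\mathbb R$ with finite mean. A unique upper semicontinuous log-concave density maximizes $\int\log g\,dP$, and the maximum is finite. This density has the same mean as $P$ and vanishes outside the closed convex hull of its support. It depends continuously on $P$, from the Wasserstein distance $d_1$ to $L^1$.

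**(L2)** [14, Theorem 2]. There are universal constants $A,\alpha>0$ such that every log-concave density satisfies

$$g(y)\le A\,\sigma(g)^{-1}\exp\{-\alpha|y-\mu(g)|/\sigma(g)\}.$$

By (L1), $\hat f_j$ exists in $\Theta$ and

$$\mu(\hat f_j)=\frac{c\mu(f^0)+\sum_{i\le j}Y_i}{j+c}.\tag{4.4}$$

Let $\hat F_j$ and $F$ be the empirical and true distribution functions. For every $r>0$,

$$d_1(\tilde P_j,f\,dy)\le2r\|\hat F_j-F\|_\infty+\frac1j\sum_{i\le j}(|Y_i|-r)_++\mathbf E(|Y|-r)_++\frac Cj.$$

Choose $r$ large, and apply the Dvoretzky–Kiefer–Wolfowitz inequality, Cramér's bound, and (L1). This gives

$$\mathbf P_f\big[\|\hat f_j-f\|_1>\delta\big]\ \text{ decays exponentially, for every }\delta>0.\tag{4.5}$$

The *tilt* $g_s$ of $g\in\Theta$ is the density proportional to $e^{sy}g(y)$. It belongs to $\Theta$ for small $|s|$.

**PROPOSITION 4.** *Populations of type L satisfy (H1)–(H3).*

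*Proof.* (1) It is enough to consider $\mu(f)<z<\bar\mu$. A suitable Laplace density restricted to $S$ has mean above $z$ and finite divergence from $f$. Thus $\mathbf w(f,z)<\infty$. If $\mathbf w(f,z)=0$, Lemma 3 below yields $g$ with $\mathbf I(f,g)=0$ and $\mu(g)\ge z$, which is impossible.

Next suppose that $f_n\to f$ in $L^1$ within $\Theta$, and that $\mathbf w(f_n,z)<\kappa$ for all $n$. Lemma 3 yields $g\in\Theta$ with $\mu(g)\ge z$ and $\mathbf I(f,g)\le\kappa$. For small $s>0$ we have $\mu(g_s)>z$, and $\mathbf I(f,g_s)\to\mathbf I(f,g)$ as $s\downarrow0$. Hence $\mathbf w(f,z)\le\kappa$. So $\mathbf w(\cdot,z)$ is lower semicontinuous, and (4.5) gives (H1).

(2) Let $z<\mu(f)$, and put $\phi(y)=\log f(y)-s(y-z)$. For small $s>0$ we have $\int e^\phi<1$ and $\mu(f_{-s})>z$. Also $\phi(y)\le C-\alpha'|y|$ for some $\alpha'>0$. For $r\ge\alpha'$ define

$$\phi_r(y)=\sup_x\{\phi(x)-r|x-y|\}.$$

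These functions are concave and Lipschitz. They obey the same upper bound, and they decrease to $\phi$ as $r\to\infty$. By dominated convergence, for large $r$ the density $h\in\Theta$ proportional to $e^{\phi_r}\mathbf 1_S$ satisfies

$$\mu(h)>z,\qquad\int f^0\log h>-\infty,\qquad f(y)\le h(y)e^{s(y-z)-\gamma},\tag{4.6}$$

where $\gamma=-\log\int_Se^{\phi_r}>0$. By Lemma 1,

$$j\mathbf w(\hat f_j,z)\le(j+c)\mathbf I(\hat f_j,h)\le\sum_{i\le j}\log\frac{\hat f_j(Y_i)}{h(Y_i)}+c\int f^0\log\frac{\hat f_j}h.$$

On $\{\mu(\hat f_j)\le z\}$, (4.4) gives $\sum_{i\le j}(Y_i-z)\le c(z-\mu(f^0))$. By (4.6), on this event

$$\prod_{i\le j}f(Y_i)/h(Y_i)\le Ce^{-\gamma j}.$$

Writing the expectation as an integral over $S^j$, we conclude that

$$\mathbf E_f\big[e^{j\mathbf w(\hat f_j,z)}\mathbf 1\{\mu(\hat f_j)\le z\}\big]\le Ce^{-\gamma j}\,\Gamma_j,$$

where

$$\Gamma_j=\int_{S^j}\max_{g\in\Theta}\Big\{e^{c\int f^0\log g}\prod_{i\le j}g(y_i)\Big\}\,dy_1\cdots dy_j.$$

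By Lemma 4, $\Gamma_j$ grows more slowly than any exponential. This proves (H2).

(3) By (L2) there is a universal $s_0>0$ with the following property. If $g$ is log-concave with mean 0 and variance 1, then $g_s$ has variance in $[\frac12,2]$ for $0\le s\le s_0$. Integrating in $s$ gives $\mu(g_s)\ge s/2$ and $\mathbf I(g,g_s)\le s^2$. After rescaling,

$$\mathbf u(g,\gamma)\ge\mu(g)+\tfrac12\sigma(g)\sqrt\gamma,\qquad g\in\Theta,\ 0<\gamma\le s_0^2.$$

Lemma 3, with $g_n=f_n$, shows that $\sigma$ is continuous on $\Theta$ in $L^1$. By (4.5), the event $\{\sigma(\hat f_j)<\sigma(f)/2\}$ has exponentially small probability. Now (4.4) and Remark 4, with $D_j=\sum_{i\le j}(Y_i-\mu(f))$, give (H3). ∎

**LEMMA 3.** *Let $f,f_n,g_n\in\Theta$, with $f_n\to f$ in $L^1$ and $\sup_n\mathbf I(f_n,g_n)<\infty$. Along a subsequence, $g_n$ converges in $L^1$ to some $g\in\Theta$, the means and variances converge to those of $g$, and $\mathbf I(f,g)\le\liminf\mathbf I(f_n,g_n)$.*

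*Proof.* Take two bounded intervals at positive distance from each other, each with positive $f$-mass. If $f_n$ and $g_n$ give a set masses $p$ and $q$, then $\mathbf I(f_n,g_n)\ge p\log(1/q)-\log2$. So for large $n$ the $g_n$-masses of both intervals are bounded away from zero.

By (L2), $\sigma(g_n)$ is bounded above. By Chebyshev's inequality, $\sigma(g_n)$ is bounded away from zero and $\mu(g_n)$ is bounded. Thus the $g_n$ have a common envelope $Ce^{-|y|/C}$.

They are unimodal, so Helly's theorem gives a pointwise convergent subsequence. Its limit is log-concave, and we take the upper semicontinuous version. Dominated convergence and the lower semicontinuity of $\mathbf I$ give the assertions. ∎

**LEMMA 4.** *For every $\delta>0$ there is $C$ such that $\Gamma_j\le C(1+\delta)^j$ for all $j$.*

*Proof.* For $l,q\in\mathbb Z$, let $\mathcal G_{lq}$ consist of the log-concave densities on $\mathbb R$ with $2^l\le\sigma(g)<2^{l+1}$ and $q\le2^{-l}\mu(g)<q+1$. Each such class is an affine image of $\mathcal G_{00}$. By (L2) there are $A_1,\alpha_1>0$ such that

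$$g(y)\le A_12^{-l}\exp\{-\alpha_1|2^{-l}y-q|\},\qquad g\in\mathcal G_{lq}.\tag{4.7}$$

We first majorize each $g\in\mathcal G_{00}$. Outside $[-r,r]$, use (4.7). Divide $[-r,r]$ into cells of length $\rho$. On each cell use the supremum of $g$, rounded up to a multiple of $\rho$. By unimodality the mass added inside $[-r,r]$ is at most $(2A_1+2r)\rho$.

Taking $r$ large and then $\rho$ small, we obtain finitely many majorants, say $n_\delta$, each with integral at most $1+\delta$. Their affine images serve for every $\mathcal G_{lq}$. Therefore

$$\Gamma_j\le n_\delta(1+\delta)^j\sum_{l,q}\ \sup_{g\in\mathcal G_{lq}}e^{c\int f^0\log g}.$$

The map $(u,v)\mapsto\int|uy-v|f^0(y)\,dy$ is a norm on $\mathbb R^2$. It is thus at least $\beta(|u|+|v|)$ for some $\beta>0$. By (4.7), the last sum is at most

$$A_1^c\sum_{l,q}2^{-cl}\exp\{-c\alpha_1\beta(2^{-l}+|q|)\},$$

which is finite because $c>0$. ∎

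The index for type L is the value of an infinite-dimensional optimization problem. We make no claim about the cost of computing it.

### 4.4. Parameter Sets with a Gap

In the setting of Theorem 1(2), let $\lambda_1<\lambda_2$ be the points of $\Lambda$ at the two ends of the gap. Put $f=f_{\lambda_1}$ and $g=f_{\lambda_2}$. The known mean $z$ satisfies $\mu(f)<z<\mu(g)$.

**PROPOSITION 5.** *Let the estimators be arbitrary and let $\pi\in C_R$. If the regret is $O(\log n)$ under $g$, then it is not $O(\log n)$ under $f$.*

*Proof.* Put $K=\mathbf I(f,g)$, $\ell_j=\sum_{i\le j}\log(f(Y_i)/g(Y_i))$, and $F_j=\{\hat\lambda_j\le\lambda_1\}$. Suppose that population 1 has $j\ge2$ samples. Off $F_j$ its index is at least $\mu(g)$, so it is sampled again at once. On $F_j$ we have $\mathbf w(\hat f_j,\mu(f))\ge K$, so its index is at most $\mu(f)$ as long as $k\le e^{jK}$.

Thus $F_j$ implies $T_{n_j}(1)\le j$, where $n_j=\lfloor e^{jK}\rfloor$. The regret bound under $g$ then gives $\mathbf P_g(F_j)=O(je^{-jK})$. By a change of measure,

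$$\mathbf P_f\big(F_j\cap\{\ell_j\le jK-3\log j\}\big)=O(j^{-2}).\tag{4.8}$$

Fix an integer $r>1$. Under $f$, $\ell_j-jK$ is a centered random walk with positive finite variance. By Donsker's theorem and the arcsine law, as $J\to\infty$,

$$\mathbf P_f\big(\ell_j\le jK-3\log j\text{ for all }J\le j\le rJ\big)\to\frac{\arcsin(r^{-1/2})}{\pi}>\frac1{4\sqrt r}.$$

By (4.8), for large $J$ there is probability at least $1/(4\sqrt r)$ that none of $F_J,\dots,F_{rJ}$ occurs.

Put $n=\lceil e^{2KJ}\rceil$. The event $\{T_n(1)<J\}$ depends on population 1 only through its first $J$ observations. Hence

$$\mathbf P_f(T_n(1)<J)\le\mathbf P_f(\ell_J>\tfrac32KJ)+e^{3KJ/2}\,\mathbf P_g(T_n(1)<J)\to0,$$

because the last probability is $O(\log n/n)$.

If $T_n(1)\ge J$ and none of $F_J,\dots,F_{rJ}$ occurs, then $T_{n+rJ}(1)\ge rJ$. Consequently

$$\limsup_{k\to\infty}\mathbf E_fT_k(1)/\log k\ge\sqrt r/(8K).$$

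Since $r$ is arbitrary, the proof is complete. ∎

A known population satisfies (H1)–(H3) trivially. So, among the relatively closed parameter sets of a steep one-parameter natural exponential family, the intervals are exactly those for which some estimator gives the index (3.1) logarithmic regret against every known competitor.

## REFERENCES

1. O. Barndorff-Nielsen, "Information and Exponential Families in Statistical Theory," Wiley, Chichester, 1978.
2. A. Blum and A. Kalai, Universal portfolios with and without transaction costs, *Mach. Learn.* **35** (1999), 193–205.
3. S. Bubeck, V. Perchet, and P. Rigollet, Bounded regret in stochastic multi-armed bandits, *in* "Conference on Learning Theory," 2013.
4. A. N. Burnetas and M. N. Katehakis, Optimal adaptive policies for sequential allocation problems, *Adv. in Appl. Math.* **17** (1996), 122–142.
5. O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, and G. Stoltz, Kullback–Leibler upper confidence bounds for optimal sequential allocation, *Ann. Statist.* **41** (2013), 1516–1541.
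6. S. R. Chowdhury, P. Saux, O.-A. Maillard, and A. Gopalan, Bregman deviations of generic exponential families, *in* "Conference on Learning Theory," 2023.
7. W. Cowan, J. Honda, and M. N. Katehakis, Normal bandits of unknown means and variances, *J. Mach. Learn. Res.* **18** (2018); arXiv:1504.05823.
8. W. Cowan and M. N. Katehakis, Asymptotically optimal sequential experimentation under generalized ranking, arXiv:1510.02041, 2015.
9. I. Csiszár and F. Matúš, Information projections revisited, *IEEE Trans. Inform. Theory* **49** (2003), 1474–1490.
10. P. Diaconis and D. Ylvisaker, Conjugate priors for exponential families, *Ann. Statist.* **7** (1979), 269–281.
11. L. Dümbgen, R. Samworth, and D. Schuhmacher, Approximation by log-concave distributions, with applications to regression, *Ann. Statist.* **39** (2011), 702–730.
12. P. Grünwald, "The Minimum Description Length Principle," MIT Press, Cambridge, MA, 2007.
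13. J. Honda and A. Takemura, Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards, *J. Mach. Learn. Res.* **16** (2015), 3721–3756.
14. A. K. H. Kim and R. J. Samworth, Global rates of convergence in log-concave density estimation, *Ann. Statist.* **44** (2016), 2756–2779.
15. T. L. Lai, Boundary crossing problems for sample means, *Ann. Probab.* **16** (1988), 375–396.
16. T. L. Lai and H. Robbins, Asymptotically efficient adaptive allocation rules, *Adv. in Appl. Math.* **6** (1985), 4–22.
17. T. Lattimore, A scale free algorithm for stochastic bandits with bounded kurtosis, *in* "Advances in Neural Information Processing Systems," 2017.
18. T. Lattimore and R. Munos, Bounded regret for finite-armed structured bandits, *in* "Advances in Neural Information Processing Systems," 2014.
19. J. Lee, S.-Y. Yun, and K.-S. Jun, A unified confidence sequence for generalized linear models, with applications to bandits, *in* "Advances in Neural Information Processing Systems," 2024.
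20. G. Lorden, On excess over the boundary, *Ann. Math. Statist.* **41** (1970), 520–527.
21. O.-A. Maillard, Boundary crossing probabilities for general exponential families, *Math. Methods Statist.* **27** (2018), 1–31.
22. S. Panda and S. Agrawal, Regret tail characterization of optimal bandit algorithms with generic rewards, arXiv:2604.14876, 2026.
23. A. Ramdas, Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values, arXiv:2612.15875, 2026.
24. H. Robbins, Statistical methods related to the law of the iterated logarithm, *Ann. Math. Statist.* **41** (1970), 1397–1409.
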